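# Resolution-Robust One-Step Transport and a Log-Sobolev Inequality for the Log-Normal Darcy Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian inversion of Darcy flow on the unit cube, with a Neumann Matérn prior on the log-permeability, a source bounded between positive constants, and Gaussian noise of any fixed level. For averaging sensors that cover the domain, we construct an exact one-step posterior sampler that is globally Lipschitz in the Cameron–Martin geometry, jointly in the prior draw and in bounded data. For point sensors, its local Lipschitz constant grows at most polynomially. In both cases the posterior satisfies a log-Sobolev inequality. The constants do not depend on the Karhunen–Loève truncation, and neither the prior variance nor the permeability contrast is restricted. The proof combines a dimension-free transport criterion that needs no convexity with an approximate Euler identity for the Darcy map. In spatial dimension at least two, function-space pCN has no spectral gap on these posteriors unless its proposals are independent prior draws.

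## 1 Introduction

An amortized one-step sampler turns a Gaussian draw and an observation into a posterior sample by evaluating a single map. For inverse problems in function space [23], the basic question is whether such a map can stay regular as the resolution increases.

Cheng, Wang and Wang [8] train samplers of this kind from a prior-aligned source. They prove a resolution-independent Lipschitz bound on the transport velocity when the log-density relative to a Gaussian has bounded first and second derivatives. Their first PDE experiment, log-normal Darcy flow, is outside this assumption. Subtracting a constant $t$ from the log-permeability multiplies the pressure by $e^t$, so the misfit grows exponentially.

The other dimension-free criteria known to us do not cover this problem either. They require log-concavity [4, 18], possibly up to a Lipschitz perturbation [3, 11, 13], or some form of semiconvexity or convexity at large distances [9, 19, 21]. We show in Section 5 that the second differences of the Darcy misfit are unbounded below at a fixed step.

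The same difficulty affects functional inequalities. The usual Lyapunov criterion for a log-Sobolev inequality assumes a lower curvature bound [6]. Spectral-gap theorems for the preconditioned Crank–Nicolson (pCN) algorithm require control of the acceptance probability in the tails [14]. Polynomial-time guarantees for Darcy inversion [24] concern a large-sample regime with a suitable initialization. We know of no earlier global Poincaré inequality for the log-normal Darcy posterior in two or more dimensions.

This paper makes three contributions.

First, we prove that a potential of quadratic growth, with a linearly growing derivative, admits a dimension-free Lipschitz transport provided that it does not decrease too fast along rays (Theorem 5). The construction rearranges mass along flow lines, in the spirit of Moser [20]; see [7] for a recent construction of Moser type on $\mathbb R^d$.

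Second, we prove that the Darcy observation map satisfies $DG(x)x\approx G(x)\log|G(x)|$, with a relative error sublinear in the Hölder norm of $x$ (Theorem 6). This supplies the condition along rays at arbitrarily high contrast.

Third, we apply these results to the posterior under Assumption 2, which includes the continuum Darcy model of [8]. There is an exact amortized sampler that is globally Lipschitz for covering averages, and whose local Lipschitz constant is $O((1+\|\xi\|_{C^\beta})^{4/3})$ for point sensors (Theorem 7). A log-Sobolev inequality holds for both kinds of sensor (Theorem 8).

Our sampler is the Mean-Flow map of an auxiliary measure, followed by two monotone rearrangements. We make no claim about the Mean-Flow map of the posterior itself. The constants depend on the noise level and on a bound for the data. Resolution refers to truncation of the prior, with the PDE solved exactly.

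Section 2 fixes the setting. Section 3 proves the transport criterion, and Section 4 treats Darcy flow. Section 5 compares the results with convexity criteria and pCN, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Gaussian geometry

Let $\gamma$ be a centered Gaussian measure on a separable Banach space $(E,\|\cdot\|)$, with dense Cameron–Martin space $(H,|\cdot|)$. For $\gamma=\mathcal N(0,\Lambda)$ we have $|h|=\|\Lambda^{-1/2}h\|_{L^2}$, which is the geometry used in [8]. Fix $A\ge1$ with $\int\|x\|^2d\gamma\le A^2$, so that $\|h\|\le A|h|$. We write $\langle x\rangle=1+\|x\|$, $\nabla$ for the gradient along $H$, and $P_t$ for the Ornstein–Uhlenbeck semigroup. See [2] for background.

Data range over a bounded open ball $\mathcal Y\subset\mathbb R^m$. For a real function $F$, or a map whose increments below lie in $H$, set
$$
\operatorname{lip}F(x;y)=\limsup_{|h|+|y'-y|\to0}\frac{|F(x+h;y')-F(x;y)|}{|h|+|y'-y|}.
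$$
A uniform bound on $\operatorname{lip}F$ is a global Lipschitz bound along $H\times\mathcal Y$.

We use the following approximation twice. Let $\Pi_N$ project onto the first $N$ vectors of an orthonormal basis of $H$, and let $\mathbb E_N$ condition on the corresponding coordinates. If $V$ is integrable, $H$-valued and Lipschitz along $H$, then $\Pi_N\mathbb E_NV$ obeys the same Lipschitz bound. For almost every $x$, it converges to $V$ at every point of $x+H$. This follows from martingale convergence, quasi-invariance under a countable dense set of shifts, and equicontinuity. The same holds for real functions. By Grönwall's inequality, the flows of the approximating fields converge.

### 2.2 The heat-flow map

When the source is the prior, the exact Mean-Flow map is the heat-flow map of Kim and Milman [18]. We need only its simplest regularity estimate, with a parameter included; compare [11].

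**Lemma 1.** *Let $F:E\times\mathcal Y\to[c,1]$ be Borel, with $c>0$ and $\operatorname{lip}F\le L$. There is a map $\mathcal T_0$ such that $\mathcal T_0(\cdot;y)_\#\gamma\propto F(\cdot;y)\gamma$ and*
$$
|\mathcal T_0(x;y)-x|+\operatorname{lip}\mathcal T_0(x;y)\le C(c,L).
$$

*Proof.* Put $v_t=\nabla P_tF/P_tF$, so that $|v_t|\le Le^{-t}/c$. If $\hat h\sim\mathcal N(0,|h|^2)$ is the Gaussian functional associated with $h$, then
$$
\nabla P_tF(x)\cdot h=\frac{e^{-t}}{\sqrt{1-e^{-2t}}}\int F\big(e^{-t}x+\sqrt{1-e^{-2t}}\,x'\big)\hat h(x')\,d\gamma(x').
$$
Hence $\operatorname{lip}v_t\le Ce^{-t}(1-e^{-2t})^{-1/2}$. Both bounds are integrable on $(0,\infty)$. Solve $\dot x_t=-v_t(x_t)$ with $x_\infty=x$, and set $\mathcal T_0(x)=x_0$. Grönwall's inequality gives the estimates.

In finite dimensions, the continuity equation for $P_tF\,\gamma$ gives the pushforward identity. In general, apply it to $\mathbb E_NF$, whose velocity is $\Pi_N\mathbb E_N\nabla P_tF/\mathbb E_NP_tF$, and pass to the limit as in Section 2.1. ∎

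### 2.3 The Darcy inverse problem

Let $\Omega=(0,1)^d$ and $0<\beta<1$. For $x\in C^\beta(\bar\Omega)$, let $u\in H_0^1(\Omega)$ solve
$$
-\nabla\cdot(a\nabla u)=f,\qquad a=e^x.
$$
In this setting $\|x\|=\|x\|_\infty+[x]_\beta$.

**Assumption 2 (Darcy model).** The source satisfies $0<f_-\le f\le f_+<\infty$. The prior $\gamma$ is the law of $x=z+\theta s$, where $\theta>0$, $s\sim\mathcal N(0,1)$, and $z$ is an independent centered Gaussian field with zero spatial mean. The field $z$ lies in a separable subspace of $C^\beta(\bar\Omega)$, and $\mathbb E\|z\|^2\le A^2$. The observation map $G=(G_1,\dots,G_m)$ is of one of two types.

- **(A) Covering averages.** $G_j(x)=\int w_ju$, where $w_j\in L^\infty(\Omega)$ and some linear combination of the $w_j$ is at least $1$ on $\Omega$. Cell averages over any finite partition qualify.
- **(P) Point sensors.** $G_j(x)=u(q_j)$, with arbitrary $q_j\in\Omega$.

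The Neumann prior $\mathcal N(0,(-\Delta+\kappa^2)^{-\alpha})$ qualifies for every $\alpha>d/2$, with $\theta=\kappa^{-\alpha}$ and $\beta<\min(1,\alpha-d/2)$. So does any nonzero multiple of this field. By Jensen's inequality, every Karhunen–Loève truncation that retains the constant mode qualifies with the same $A$ and $\theta$.

For a noise level $\sigma>0$, the posterior is
$$
\pi_y\propto e^{-\Phi}\gamma,\qquad \Phi(x;y)=\frac{|G(x)-y|^2}{2\sigma^2}.
$$
Standard elliptic theory [12, Ch. 8] shows that $G$ is continuously differentiable on $C^\beta(\bar\Omega)$ and never vanishes. Moreover,
$$
G(x+t)=e^{-t}G(x)\quad(t\in\mathbb R),\qquad |G(x)|\lesssim\sup u\lesssim e^{-\min x}.\tag{1}
$$
Constants in the Darcy results depend only on $d,\beta,f_\pm,A,\theta,\sigma,\mathcal Y$ and the sensors. In particular, they are uniform over truncations.

## 3 One-Step Transport under a Drift Condition

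In finite dimensions, one can change the tails of a Gaussian by moving mass along rays. In function space, dilations do not preserve null sets. We first construct a substitute for the radial field and then rearrange mass along its flow.

### 3.1 A dilation field with values in the Cameron–Martin space

**Lemma 3.** *There are an $H$-invariant Borel set $E_0$ of full measure, a field $b:E_0\to H$ and a function $Q:E_0\to[0,\infty)$ such that $b$ and $\sqrt Q$ are $1$-Lipschitz along $H$, and*
$$
\|b(x)-x\|\le6A,\qquad |b|\le4\sqrt Q,\qquad \bar Q:=\int Q\,d\gamma\le3.
$$
*For every $t\in\mathbb R$ and every Borel $F\ge0$, the flow $\phi_t$ of $b$ satisfies*
$$
\int F(\phi_tx)J_t(x)\,d\gamma=\int F\,d\gamma,\qquad J_t(x)=\exp\Big(-\int_0^t(Q(\phi_{t'}x)-\bar Q)\,dt'\Big).\tag{2}
$$

*Proof.* Let $n(x)$ be the element of least Cameron–Martin norm in the nonempty closed convex set $\{h\in H:\|x-h\|\le2A\}$. By the properties of Hilbert projections, $n$ is $1$-Lipschitz along $H$ and $\nabla|n|^2=2n$. Since $n=0$ on a set of measure at least $3/4$, Gaussian isoperimetry shows that $|n|$ has Gaussian tails and $\int|n|^2d\gamma\le1$. Define
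$$
Q=3\int_0^\infty e^{-t}P_t|n|^2\,dt,\qquad b=6\int_0^\infty(e^{-t}-e^{-2t})P_tn\,dt,\qquad E_0=\{Q<\infty\}.
$$
The Lipschitz bounds follow from Minkowski's inequality and
$$
3\int_0^\infty e^{-3t}dt=6\int_0^\infty(e^{-t}-e^{-2t})e^{-t}dt=1.
$$
Since $\|P_tn(x)-e^{-t}x\|\le2A$, we get $\|b(x)-x\|\le6A$. Cauchy–Schwarz gives $|b|\le6\sqrt{Q/3}\le4\sqrt Q$.

The commutation $\nabla P_t=e^{-t}P_t\nabla$ gives $b=\int_0^\infty\nabla P_tQ\,dt$. Therefore
$$
\int b\cdot\nabla F\,d\gamma=\int(Q-\bar Q)F\,d\gamma
$$
for smooth cylindrical $F$. Thus $b_N=\Pi_N\mathbb E_Nb$ satisfies $x\cdot b_N-\operatorname{div}b_N=\mathbb E_NQ-\bar Q$ in whitened coordinates. Liouville's formula gives (2) for $b_N$ and $\mathbb E_NQ$.

The functions $\sqrt{\mathbb E_NQ}$ are also $1$-Lipschitz, so the flows and weights converge almost surely by the argument of Section 2.1. For $t\ge0$ the weights are at most $e^{3t}$. Dominated convergence proves (2) for bounded continuous $F$, and hence for all Borel $F\ge0$. Negative times follow from $J_{t+t'}(x)=J_t(x)J_{t'}(\phi_tx)$. ∎

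### 3.2 Construction of the transport

**Assumption 4 (Drift condition).** The potential $U:E\times\mathcal Y\to[0,\infty)$ is continuously differentiable. For some $B\ge1$ and $p\in[0,1)$,
$$
U\le B\langle x\rangle^2,\qquad \|D_xU\|_{E^*}+|\nabla_yU|\le B\langle x\rangle^{1+p},\qquad D_xU(x;y)[x]\ge-\frac{\|x\|^2}{100A^2}-B.
$$

The last condition cannot be dropped. On the real line, $U(x)=10\sqrt{1+x^2}\,(1+\cos x)$ satisfies the first two with $p=0$. However, $x^2/2+U$ has wells of unbounded depth, so $e^{-U}\gamma$ has no Poincaré inequality.

**Theorem 5 (Transport without convexity).** *Under Assumption 4 there is a Borel map $\mathcal T$ on $E_0\times\mathcal Y$, with $\mathcal T(x;y)-x\in H$, such that*
$$
\mathcal T(\cdot;y)_\#\gamma\propto e^{-U(\cdot;y)}\gamma,\qquad \operatorname{lip}\mathcal T(x;y)\le C\langle x\rangle^p,\qquad C^{-1}\langle x\rangle\le\langle\mathcal T(x;y)\rangle\le C\langle x\rangle.
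$$
*The constant depends only on $A,B,p$. In particular, $\mathcal T$ is globally Lipschitz when $p=0$.*

*Proof.* We suppress $y$, but every Lipschitz estimate includes it.

*Step 1: the outer region.* Choose $r\ge30A$ so large that
$$
3+B+6AB\langle x\rangle^{1+p}\le\frac{\|x\|^2}{100A^2}\quad\text{on }\mathcal F:=\{x\in E_0:\|x\|>r\}.
$$
Lemma 3 gives $\|x\|\le4A\sqrt Q+6A$. Consequently, on $\mathcal F$,
$$
Q\ge\frac{\|x\|^2}{25A^2}\ge36,\qquad Q-\bar Q+\min(0,DU[b])\ge\frac Q2.\tag{3}
$$
Inside $\mathcal F$, the logarithmic derivative of $\|\phi_tx\|$ lies in $[4/5,6/5]$. Hence $\mathcal F$ is forward invariant, and backward trajectories leave it in finite time. Lemma 3 also gives
$$
\operatorname{lip}\phi_t\le e^{|t|},\qquad e^{-8|t|}Q(x)\le Q(\phi_tx)\le e^{8|t|}Q(x).\tag{4}
$$

Let $\chi_0$ and $\chi_1$ be functions of $\|x\|$ that rise linearly from $0$ to $1$ on $[8r,9r]$ and $[9r,10r]$ respectively, and are constant elsewhere. Put
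$$
\chi=\int_0^1\chi_0\circ\phi_t\,dt,\qquad \omega=\chi_0\circ\phi_1-\chi_0,\qquad \rho_1=e^{-\chi_1U}.
$$
The functions $\chi$ and $\omega$ are Lipschitz along $H$, with values in $[0,1]$, and $\omega$ is the derivative of $\chi$ along the flow. We have $\chi=\omega=0$ for $\|x\|\le2r$, and $\chi=1$, $\omega=0$ for $\|x\|\ge9r$.

*Step 2: tail masses.* For $x\in\mathcal F$, define
$$
\mathcal I\rho(x)=\int_0^\infty\rho(\phi_tx)J_t(x)\,dt,\qquad\text{so that}\qquad J_t(x)\,\mathcal I\rho(\phi_tx)=\int_t^\infty\rho(\phi_{t'}x)J_{t'}(x)\,dt'.
$$
We claim that, for $\rho\in\{1,\rho_1\}$,
$$
\frac{e^{-C\langle x\rangle^2}}{Q}\lesssim\mathcal I\rho\lesssim\frac\rho Q,\qquad \operatorname{lip}\log\mathcal I\rho\lesssim\langle x\rangle^p\sqrt Q.\tag{5}
$$
Since $U\ge0$ and $\chi_1$ increases along the flow, (3) gives
$$
\frac d{dt}\log\big(\rho(\phi_tx)J_t(x)\big)\le-\frac{Q(\phi_tx)}2\le-18.\tag{6}
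$$
Using (4) on $[0,1]$ and the rate $18$ afterwards gives the upper bound in (5). For the lower bound, integrate over $0\le t\le1/Q(x)$ and use $U\le B\langle\cdot\rangle^2$.

Next, $\operatorname{lip}(\chi_1U)\lesssim\langle x\rangle^{1+p}$ and $\operatorname{lip}Q\le2\sqrt Q$. With (3) and (4), these give
$$
\operatorname{lip}\log\big((\rho\circ\phi_t)J_t\big)(x)\lesssim e^{5t}\langle x\rangle^p\sqrt{Q(x)}\qquad(t\ge0).
$$
By (6), the probability density proportional to $\rho(\phi_tx)J_t(x)$ is stochastically dominated by the exponential law of rate $18$. Averaging the last bound against this density proves (5). The same decay dominates the difference quotients under the integral.

*Step 3: balancing each flow line.* Put $M=\mathcal I1-\mathcal I\rho_1\in[0,1/18]$, and set $\rho_0=1-\omega M$, with $\rho_0=1$ off $\mathcal F$. Then $1/2\le\rho_0\le1$. Since $\omega$ has bounded support, (5) gives $\operatorname{lip}\rho_0\lesssim1$.

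Because $\chi(1-\rho_1)=1-\rho_1$,
$$
\frac d{dt}\big[J_t\,(\chi M)\circ\phi_t\big]=J_t\,(\rho_1-\rho_0)\circ\phi_t.
$$
Integration gives
$$
\mathcal I\rho_0=\mathcal I\rho_1+\chi M=\chi\,\mathcal I1+(1-\chi)\,\mathcal I\rho_1.\tag{7}
$$
We also have $\mathcal I1/2\le\mathcal I\rho_0\le\mathcal I1$. It follows that (5) holds for $\rho_0$ as well.

For $x\in\mathcal F$, define $\tau=\tau(x)$ by matching tail masses:
$$
J_\tau(x)\,\mathcal I\rho_1(\phi_\tau x)=\mathcal I\rho_0(x).\tag{8}
$$
The left side is continuous and strictly decreasing in $\tau$. By (7), $\tau=0$ when $\|x\|\le2r$. Otherwise the left side is at most the right side at time $0$, and exceeds it when the backward trajectory reaches norm $2r$. So there is a unique solution $\tau\le0$, and $\phi_\tau x\in\mathcal F$. Set $\mathcal S(x)=\phi_{\tau(x)}x$ on $\mathcal F$ and $\mathcal S(x)=x$ elsewhere.

For $x\in\mathcal F$ we have $\int_{\mathbb R}\omega(\phi_{-t}x)\,dt=1$. Hence (2) gives, for every Borel $F\ge0$ vanishing off $\mathcal F$,
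$$
\int F\,d\gamma=\int\omega(x)\int_{\mathbb R}F(\phi_tx)J_t(x)\,dt\,d\gamma(x).
$$
On the part of each flow line in $\mathcal F$, the measures $\rho_0J_t\,dt$ and $\rho_1J_t\,dt$ have equal mass by (7). By (8), $\mathcal S$ is their increasing rearrangement. Therefore
$$
\mathcal S_\#(\rho_0\gamma)=\rho_1\gamma.\tag{9}
$$

*Step 4: regularity of the rearrangement.* Let $x\in\mathcal F$ and $x'=\mathcal S(x)$. The norm is at least $\|x'\|$ on the trajectory from $x'$ to $x$. Thus (3), (4), (5) and (8) give
$$
|\tau|\frac{\|x'\|^2}{50A^2}\le\log J_\tau(x)=\log\frac{\mathcal I\rho_0(x)}{\mathcal I\rho_1(x')}\le C\langle x'\rangle^2+8|\tau|.
$$
Since $\|x'\|\ge30A$, we conclude that $|\tau|\lesssim1$. In particular, $\langle x'\rangle\asymp\langle x\rangle$ and $Q(x')\asymp Q(x)$.

Write (8) as $\Psi(x,\tau)=0$, where
$$
\Psi(x,t)=\log J_t(x)+\log\mathcal I\rho_1(\phi_tx)-\log\mathcal I\rho_0(x).
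$$
For bounded $t$ with $\phi_tx\in\mathcal F$, (4) and (5) give
$$
\partial_t\Psi=-\frac{\rho_1}{\mathcal I\rho_1}(\phi_tx)\le-cQ(x),\qquad \operatorname{lip}\Psi(\cdot,t)(x)\lesssim\langle x\rangle^p\sqrt{Q(x)}.
$$
Hence $\operatorname{lip}\tau\lesssim\langle x\rangle^p/\sqrt Q$, and
$$
\operatorname{lip}\mathcal S\le e^{|\tau|}+|b(x')|\operatorname{lip}\tau\lesssim\langle x\rangle^p.
$$

*Step 5: the bounded remainder.* Define
$$
F=\rho_0\exp\big(-((1-\chi_1)U)\circ\mathcal S\big)
$$
on $E_0$, and $F=1$ elsewhere. The function $(1-\chi_1)U$ has bounded support, and $\langle\mathcal S(x)\rangle\asymp\langle x\rangle$. Thus $c\le F\le1$ and $\operatorname{lip}F\lesssim1$. By (9), $\mathcal S_\#(F\gamma)=e^{-U}\gamma$. With $\mathcal T_0$ from Lemma 1, the map $\mathcal T=\mathcal S\circ\mathcal T_0$ has all the stated properties. ∎

## 4 Theory: high contrast and posterior regularity

Assumption 2 holds throughout this section. We set $p=0$ for sensors of type (A) and $p=2/3$ for type (P).

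### 4.1 An approximate Euler identity

The usual sensitivity bounds for Darcy flow grow exponentially with $\|x\|_\infty$. The following relative bounds are sublinear in the Hölder seminorm.

**Theorem 6 (High-contrast estimates).** *For $x,v\in C^\beta(\bar\Omega)$ and $R=2+[x]_\beta$,*
$$
|DG(x)v|\lesssim R^p|G(x)|\,\|v\|_\infty,\qquad \big|DG(x)x-G(x)\log|G(x)|\big|\lesssim R^{2/3}|G(x)|.
$$

*Proof.* By (1), both statements are invariant under adding a constant to $x$. We may therefore assume $|G(x)|=1$. In this proof $\nabla$ is the spatial gradient.

Let $\ell=c_0R^{-1/\beta}$. We fix $c_0$ so small that $x$ oscillates by at most $1$ on balls of radius $4\ell$, and that $B(q_j,4\ell)\subset\Omega$ in case (P). Reflect $a$ evenly across the faces of $\Omega$, and reflect solutions and sources oddly.

On each such ball, divide the equation by the value of $a$ at the center and rescale to the unit ball. The coefficient then has bounded ellipticity and bounded $C^\beta$ norm. So the interior Caccioppoli, weak Harnack, De Giorgi and Schauder estimates hold with uniform constants [12, Ch. 8]. So does local boundedness in terms of any $L^q$ average, $q>0$ [15, Thm. 4.1].

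*Step 1: bounds near the sensors.* For $q\in\bar\Omega$, the set $B(q,\ell)\cap\Omega$ contains a ball of radius $c\ell$. The function $u$ dominates the Dirichlet solution on that ball. The variational principle, with a cutoff $\eta$ supported there, gives
$$
\int_{B(q,\ell)\cap\Omega}u\gtrsim\frac{(\int f\eta)^2}{\int a|\nabla\eta|^2}\gtrsim\frac{\ell^{d+2}}{a(q)}.
$$
With local boundedness, this yields
$$
u+\frac{\ell^2}a\lesssim\ell^{-d}\int_{B(q,2\ell)\cap\Omega}u\qquad\text{on }B(q,\ell)\cap\Omega.
$$
In case (A), $\int u\lesssim|G|=1$, so $u+1/a\le R^{O(1)}$ on $\Omega$. In case (P), the weak Harnack inequality and $u(q_j)\le1$ give $u+\ell^2/a\lesssim1$ on $B(q_j,\ell)$.

In both cases $\max x\ge-C\log R$, while (1) gives $\min x\le C$. Since the oscillation of $x$ is $O(R)$, another use of (1) gives
$$
\|x\|_\infty+\log(1+\sup u)\lesssim R.\tag{10}
$$

*Step 2: a polynomial bound on the flux.* We use the truncation method familiar from equations with $L^1$ data. Testing with $\min((u-t)_+,\delta)$ gives
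$$
\int_{\Omega\cap\{t<u<t+\delta\}}a|\nabla u|^2\le\delta f_+\qquad(t\ge0,\ \delta>0).
$$
On $B=B(q,2\ell)$, put $\zeta=a(q)(u-u_B)$, where $u_B$ is a median of the reflected solution on $B$. Then
$$
\int_{B\cap\{|\zeta|<\delta\}}|\nabla\zeta|^2\lesssim\delta.
$$
Poincaré's inequality for the truncation of $\zeta$ gives $|B\cap\{|\zeta|\ge\delta\}|\lesssim1/\delta$. Hence $\int_B|\zeta|^{1/2}\lesssim1$, and local boundedness gives $|\zeta|\le R^{O(1)}$ on $B(q,\ell)$. Use the last display at this height and sum over a cover of $\Omega$. We obtain
$$
\int_\Omega|a\nabla u|^2\le R^{O(1)}.\tag{11}
$$

*Step 3: one nonnegative weight.* Fix a constant $k$. Call $w$ admissible if
$$
0\le w\le R^k,\qquad \int w(1+u)\le k,\qquad u+1/a\le R^k\ \text{ where }w>0.
$$
Constants in this step may depend on $k$. Let $g\in H_0^1(\Omega)$ solve $-\nabla\cdot(a\nabla g)=w$. Then $g\ge0$ and $\int fg=\int wu\le k$. Since $w/a\le R^{2k}$, local boundedness and Caccioppoli's inequality give
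$$
\sup g+\int_\Omega|\nabla g|^2\le R^{O(1)}.\tag{12}
$$
The derivative $\dot u_v$ of $u$ in the direction $v$ solves $-\nabla\cdot(a\nabla\dot u_v)=\nabla\cdot(va\nabla u)$. Therefore
$$
\int w\dot u_v=-\int v\,a\nabla u\cdot\nabla g.\tag{13}
$$

Put $\tilde u=1+u$, $\tilde g=1+g$ and $\Theta(t)=\int_0^t\log(1+t')\,dt'\ge0$. Testing the equation for $g$ with $\Theta(u)$ gives
$$
\int(\log\tilde u)\,a\nabla u\cdot\nabla g=\int w\,\Theta(u)\in[0,C\log R].\tag{14}
$$
Testing the equation for $u$ with $\tilde g\log\tilde u$, and using (10) and (14), gives
$$
I_1:=\int a|\nabla u|^2\frac{\tilde g}{\tilde u}=\int f\tilde g\log\tilde u-\int w\,\Theta(u)\lesssim R.
$$
Exchanging the roles of $u$ and $g$, and using (12), gives
$$
I_2:=\int a|\nabla g|^2\frac{\tilde u}{\tilde g}=\int w\tilde u\log\tilde g-\int f\,\Theta(g)\lesssim\log R.
$$
By Cauchy–Schwarz,
$$
\int a|\nabla u||\nabla g|\le\sqrt{I_1I_2}\lesssim\sqrt{R\log R}.\tag{15}
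$$

Almost all of this integral comes from the region where $|\log(a\tilde u)|\lesssim\log R$. To see this, let $K>1$. On $\{a\tilde u>K\}$, the integrand of $I_1$ is at most $|a\nabla u|^2\tilde g/K$. On $\{a\tilde u<1/K\}$, the integrand of $I_2$ is at most $|\nabla g|^2/K$. Thus (11), (12) and Cauchy–Schwarz give
$$
\int_{\{|\log(a\tilde u)|>\log K\}}a|\nabla u||\nabla g|\le R^{O(1)}K^{-1/2}.
$$
Choose $K=R^{O(1)}$ to make this at most $1/R$. By (10), $|\log(a\tilde u)|\lesssim R$ everywhere, so
$$
\int|\log(a\tilde u)|\,a|\nabla u||\nabla g|\lesssim R^{1/2}(\log R)^{3/2}.
$$
Now write $x=\log(a\tilde u)-\log\tilde u$ and use (13)–(15). For every admissible $w$,
$$
\Big|\int w\dot u_v\Big|\lesssim R^{2/3}\|v\|_\infty,\qquad \Big|\int w\dot u_x\Big|\lesssim R^{2/3}.\tag{16}
$$

*Step 4: covering averages.* The positive and negative parts of each $w_j$ are admissible by Step 1. This proves the second estimate of the theorem. For such a weight, the maximum principle gives $g\lesssim u$. Hence $\int a|\nabla g|^2=\int wg\lesssim1$, and also $\int a|\nabla u|^2=\int fu\lesssim1$. Equation (13) gives the first estimate with $p=0$.

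*Step 5: point sensors.* The indicators of $B(q_j,\ell)\cap\{\pm\dot u_v>0\}$ are admissible. So (16) gives
$$
\|\dot u_v\|_{L^1(B(q_j,\ell))}\lesssim R^{2/3}\|v\|_\infty.
$$
Step 1 and the Schauder estimate give $|\nabla u|\le R^{O(1)}$ on $B(q_j,\ell/2)$. By De Giorgi's estimate, $\dot u_v$ is Hölder continuous on $B(q_j,\ell/4)$, with a fixed exponent and seminorm at most $R^{O(1)}\|v\|_\infty$.

For a sufficiently large constant $k'$, the value $\dot u_v(q_j)$ therefore differs by at most $\|v\|_\infty/R$ from the average of $\dot u_v$ over $B(q_j,\ell R^{-k'})$. The normalized indicator of this ball is admissible for a larger constant $k$. Both estimates follow from (16) and (10). ∎

Write $x=z+\theta s$, so that $R\lesssim\langle z\rangle$. The quantity $(G-y)\cdot G\,\log|G|$ is bounded below, uniformly in $y\in\mathcal Y$. Theorem 6 and (1) thus imply
$$
|D\Phi(x)v|\lesssim\langle z\rangle^p(1+|G|^2)\|v\|,\qquad D\Phi(x)x\ge-C\langle z\rangle^{2/3}(1+|G|^2),\tag{17}
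$$
$$
-\partial_s\Phi=\frac\theta{\sigma^2}(G-y)\cdot G\ge\frac\theta{2\sigma^2}\big(|G|^2-|y|^2\big).\tag{18}
$$

### 4.2 The amortized sampler

**Theorem 7 (Resolution-robust Darcy transport).** *Under Assumption 2 there is a Borel map $\mathcal T(\xi;y)$, defined for $y\in\mathcal Y$ and for $\xi$ in an $H$-invariant set of full prior measure, such that $\mathcal T(\xi;y)-\xi\in H$ and*
$$
\mathcal T(\cdot;y)_\#\gamma=\pi_y\qquad\text{for every }y\in\mathcal Y.
$$
*For covering averages,*
$$
|\mathcal T(\xi+h;y')-\mathcal T(\xi;y)|\le C\big(|h|+|y'-y|\big)\qquad(h\in H,\ y,y'\in\mathcal Y).
$$
*For point sensors, $\operatorname{lip}\mathcal T(\xi;y)\le C\langle\xi\rangle^{4/3}$. The constant is uniform over Karhunen–Loève truncations that retain the constant mode.*

*Proof.* We transport the marginal of $z$ first, and then the conditional law of $s$.

*Step 1: the marginal.* Let $\gamma_1=\mathcal N(0,1)$ and
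$$
U(z;y)=-\log\int e^{-\Phi(z+\theta s;y)}\,d\gamma_1(s)\ge0.
$$
The conditional posterior of $s$ is $\mu=e^{U-\Phi}\gamma_1$. By (1), $\Phi$ is bounded for $s\ge\|z\|/\theta$. Hence $U\lesssim\langle z\rangle^2$.

Since $\mathrm{KL}(\mu\,\|\,\gamma_1)\le U$, the entropy inequality gives $\mathbb E_\mu s\le\sqrt{2U}$. Integration by parts gives
$$
\mathbb E_\mu[-\partial_s\Phi]=\mathbb E_\mu s,\qquad \mathbb E_\mu[-s\,\partial_s\Phi]=\mathbb E_\mu s^2-1.
$$
The first identity and (18) imply $\mathbb E_\mu|G|^2\lesssim\langle z\rangle$. Derivatives of $U$ are $\mu$-averages of derivatives of $\Phi$; differentiation is allowed because $(1+|G|^2)e^{-\Phi}$ is bounded. By (17) and the second identity,
$$
\|D_zU\|+|\nabla_yU|\lesssim\langle z\rangle^{1+p},\qquad D_zU[z]=\mathbb E_\mu\big[D\Phi(x)x-s\,\partial_s\Phi\big]\ge-C\langle z\rangle^{5/3}.
$$
So Assumption 4 holds for the Gaussian law of $z$. Theorem 5 gives a map $\mathcal T_1$ onto the posterior marginal of $z$, with $\operatorname{lip}\mathcal T_1\lesssim\langle z\rangle^p$ and $\langle\mathcal T_1(z;y)\rangle\asymp\langle z\rangle$.

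*Step 2: the conditional law.* The number $y_*=y\cdot G/|G|$ does not depend on $s$. Define
$$
V(s)=\frac{s^2}2+\frac{(|G|-y_*)_+^2}{2\sigma^2}.
$$
Then $s^2/2+\Phi-V$ is uniformly bounded. Direct differentiation gives $V''\ge1$ and $V''\gtrsim1+|G|^2$ almost everywhere.

Let $\mu_*$ be the probability density proportional to $e^{-V}$, and identify $\mu$ with its Lebesgue density. Write $N$ and $N_*$ for the distribution functions of $\mu$ and $\mu_*$. Then
$$
\mu\asymp\mu_*,\qquad N\asymp N_*,\qquad 1-N\asymp1-N_*.
$$
Let $\Sigma(z,\cdot\,;y)$ be the increasing map from $\gamma_1$ to $\mu$, and let $\mathsf I$ be the Gaussian isoperimetric profile. The one-dimensional contraction theorem [4] gives $\mathsf I(N_*)\le\mu_*$. Since $\mathsf I$ is concave and symmetric,
$$
\partial_s\Sigma=\frac{\mathsf I(N)}{\mu}\circ\Sigma\lesssim1.
$$

Let $\lambda(s)$ be the derivative of $\Phi$ in a unit direction of the variables $(z,y)$. Both $G$ and $DG\,v$ are proportional to $e^{-\theta s}$, so Theorem 6 gives $|\lambda'|\lesssim\langle z\rangle^pV''$. The corresponding derivative of $N(t)$ is
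$$
\operatorname{Cov}_\mu(\lambda,1_{(t,\infty)})=\int\lambda'(s)\,N(s\wedge t)\big(1-N(s\vee t)\big)\,ds,
$$
by Hoeffding's covariance identity. Applying the same identity to $\mu_*$, its absolute value is at most
$$
C\langle z\rangle^p\operatorname{Cov}_{\mu_*}(V',1_{(t,\infty)})=C\langle z\rangle^p\mu_*(t)\lesssim\langle z\rangle^p\mu(t).
$$
Implicit differentiation now gives $\operatorname{lip}\Sigma\lesssim\langle z\rangle^p$.

*Step 3: composition.* For $\xi=z+\theta s$, put $z'=\mathcal T_1(z;y)$ and
$$
\mathcal T(\xi;y)=z'+\theta\,\Sigma(z',s;y).
$$
This map pushes $\gamma$ to $\pi_y$, and
$$
\operatorname{lip}\mathcal T\lesssim\langle z\rangle^{2p},\qquad \langle z'\rangle\asymp\langle z\rangle.\tag{19}
$$
Since $\langle z\rangle\lesssim\langle\xi\rangle$, the theorem follows. ∎

### 4.3 The log-Sobolev inequality

For covering averages, Theorem 7 transfers the Gaussian log-Sobolev inequality directly. For point sensors we use (17) again, this time in the transport proof of Otto–Villani and Cordero-Erausquin [10, 22]. Barthe and Kolesnikov [1] developed that method for nonconvex potentials.

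**Theorem 8 (Log-Sobolev inequality).** *Under Assumption 2, for either type of sensor, every $y\in\mathcal Y$ and every $F\in C_b^1(E)$,*
$$
\operatorname{Ent}_{\pi_y}(F^2)\le C\int|\nabla F|^2\,d\pi_y,
$$
*where $\nabla$ is the Cameron–Martin gradient. The constant is uniform over Karhunen–Loève truncations that retain the constant mode.*

*Proof.* It suffices to treat finite-dimensional priors with a uniform constant. Indeed, the finite-rank approximations of $z$ converge almost surely in $C^\beta$, and dominated convergence then applies to both sides. We work in whitened coordinates and write $\pi=\pi_y$.

*Step 1: a defective inequality.* Suppose that $F$ is bounded away from zero and that $\nu=F^2\pi$ is a probability measure. Put
$$
\mathsf K=\mathrm{KL}(\nu\,\|\,\gamma)<\infty,\qquad \mathsf J=\int|\nabla\log F^2|^2d\nu=4\int|\nabla F|^2d\pi.
$$
Let $(X,\Xi)$ be the optimal quadratic coupling of $\nu$ and $\gamma$. Talagrand's inequality gives $\mathbb E|X-\Xi|^2\le2\mathsf K$. Hence $\mathbb E_\nu[\langle x\rangle^2+s^2]\lesssim1+\mathsf K$.

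Integration by parts in $s$ gives
$$
\mathbb E_\nu\big[|G|^2(\partial_s\log F^2-s-\partial_s\Phi)\big]=2\theta\,\mathbb E_\nu|G|^2.
$$
With (18) and Cauchy–Schwarz, this yields
$$
\mathbb E_\nu|G|^4\lesssim1+\mathsf K+\mathsf J.\tag{20}
$$

By (17), $\nu$ has finite Fisher information relative to $\gamma$. Displacement convexity of the Gaussian relative entropy [10, 22] therefore gives
$$
\mathsf K\le\mathbb E\Big[\nabla\log\frac{d\nu}{d\gamma}(X)\cdot(X-\Xi)\Big]\le\sqrt{2\mathsf K\mathsf J}-\mathbb E\,D\Phi(X)[X-\Xi].
$$
Apply (17), then Hölder's inequality with exponents $3,6,2$, and then (20). The last term is at most
$$
C\,\mathbb E\big[\langle X\rangle^{2/3}\langle\Xi\rangle(1+|G(X)|^2)\big]\lesssim(1+\mathsf K)^{1/3}(1+\mathsf K+\mathsf J)^{1/2}.
$$
Here $\mathbb E\langle\Xi\rangle^6\lesssim1$ by the equivalence of Gaussian moments. The exponents on the right sum to $5/6<1$, so Young's inequality gives $\mathsf K\lesssim1+\mathsf J$.

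Since $\int e^{-\Phi}d\gamma\le1$, (20) gives $\operatorname{Ent}_\pi(F^2)\le\mathsf K+\mathbb E_\nu\Phi\lesssim1+\mathsf J$. For general $F$, apply this to a multiple of $\sqrt{F^2+\varepsilon}$ and let $\varepsilon\to0$. We obtain
$$
\operatorname{Ent}_\pi(F^2)\le C_1\int\big(|\nabla F|^2+F^2\big)\,d\pi.\tag{21}
$$

*Step 2: a Poincaré inequality.* Jensen's inequality and $U\lesssim\langle z\rangle^2$ give $\int e^{-\Phi}d\gamma\gtrsim1$, so $\pi\le C\gamma$. Put $L=2(C_1+1)$. By Chebyshev's inequality there is a uniform radius $r$ such that $D=\{\|z\|\le r\}$ satisfies $\pi(D^c)\le e^{-L}$. The entropy inequality gives
$$
L\int_{D^c}F^2d\pi\le\operatorname{Ent}_\pi(F^2)+\log2\int F^2d\pi.
$$
Together with (21), this implies
$$
\int F^2d\pi\le2\int_DF^2d\pi+\int|\nabla F|^2d\pi.\tag{22}
$$

By (19), $\mathcal T^{-1}(D)$ lies in a convex set $D'=\{\|z\|\le r'\}$ on which $\operatorname{lip}\mathcal T\lesssim1$. A standard Gaussian conditioned on a convex set has Poincaré constant at most one [5]. Let $c$ be the $\gamma$-mean of $F\circ\mathcal T$ on $D'$. Then
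$$
\int_D(F-c)^2d\pi\le\int_{D'}(F\circ\mathcal T-c)^2d\gamma\le\int_{D'}|\nabla(F\circ\mathcal T)|^2d\gamma\lesssim\int|\nabla F|^2d\pi.
$$
Applying (22) to $F-c$ gives $\operatorname{Var}_\pi F\lesssim\int|\nabla F|^2d\pi$.

Finally, Rothaus' lemma [5, §5.1] states that
$$
\operatorname{Ent}_\pi(F^2)\le\operatorname{Ent}_\pi\big((F-\mathbb E_\pi F)^2\big)+2\operatorname{Var}_\pi F.
$$
Combining it with (21) and the Poincaré inequality completes the proof. ∎

In particular, the prior-preconditioned Langevin diffusions for the truncated posteriors converge exponentially in relative entropy, at a rate independent of the truncation.

## 5 Comparison with convexity criteria and pCN

For $\lambda\in(0,1)$, pCN proposes $x'=\lambda x+\sqrt{1-\lambda^2}\,\Xi$ with $\Xi\sim\gamma$, and accepts with probability $\min(1,e^{\Phi(x)-\Phi(x')})$. Thin conducting channels obstruct both this algorithm and convexity arguments.

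**Theorem 9 (Failure of semiconvexity and of the pCN gap).** *Let Assumption 2 hold with $d\ge2$ and the untruncated Neumann Matérn prior. For every $y$ and $\sigma$:*

1. *There is $h\in H$ with $\inf_{x\in H}\big[\Phi(x+h)+\Phi(x-h)-2\Phi(x)\big]=-\infty$.*
2. *For every $\lambda\in(0,1)$, pCN has no spectral gap in $L^2(\pi_y)$.*

*Proof.* Let $\psi$ be smooth, $\mathbb Z^d$-periodic, and invariant under permutations and sign changes of the coordinates. Then $\psi(n\,\cdot)\in H$ for every integer $n\ge1$. The effective conductivity of $e^\psi$ is the scalar
$$
c(\psi)=\min_{\varphi\ \mathrm{periodic}}\int_{[0,1]^d}e^\psi|e_1+\nabla\varphi|^2.
$$
Periodic homogenization [16] gives weak $H^1$ convergence of the solutions, and De Giorgi's estimate makes it locally uniform. Thus, for each $v\in C^\beta(\bar\Omega)$,
$$
G(\psi(n\,\cdot)+v)\longrightarrow G(v)/c(\psi)\qquad(n\to\infty).\tag{23}
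$$

For small $\varepsilon$, choose $e^\psi\in[\varepsilon,1/\varepsilon]$ as follows. It equals $1/\varepsilon$ on slabs of thickness $\varepsilon$ around the integer coordinate hyperplanes, and equals $\varepsilon$ outside the slabs of thickness $2\varepsilon$. Jensen's inequality along lines in a slab parallel to $e_1$ gives $c(\psi)\ge1$. Taking $\varphi=0$ gives, for $0<\lambda<1$,
$$
c(\lambda\psi)\le2d\,\varepsilon^{1-\lambda}+\varepsilon^\lambda.\tag{24}
$$

For the first claim, take $h=\psi(n\,\cdot)/2$ with $\varepsilon$ small and $n$ large. By (23) and (24),
$$
|G(2h)|^2+|G(0)|^2-2|G(h)|^2<0.
$$
At $x=h-t$, the second difference of $\Phi$ is $e^{2t}/(2\sigma^2)$ times this number, plus $O(e^t)$. It tends to $-\infty$ as $t\to\infty$.

For the second claim we use the rejection argument of Roberts and Tweedie [17]. Put $x_n=\psi(n\,\cdot)$. Then $\lim_n\Phi(x_n)$ is bounded independently of $\varepsilon$. For each $\Xi$, the observations of the proposal from $x_n$ converge to $G(\sqrt{1-\lambda^2}\,\Xi)/c(\lambda\psi)$, whose norm diverges as $\varepsilon\to0$. By dominated convergence, the mean acceptance probability at $x_n$ can be made smaller than any $\delta>0$.

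This probability is continuous in the current state. It is therefore below $\delta$ on a small ball $D$ around $x_n$ with $0<\pi_y(D)\le1/2$. The Dirichlet form of $1_D$ is at most $\delta\pi_y(D)$, and its variance is at least $\pi_y(D)/2$. So the gap is at most $2\delta$. ∎

By the first claim, $\Phi$ is not a sum of a convex function, a Lipschitz function and a function with bounded Hessian along $H$.

## 6 Conclusion

Under Assumption 2, the log-normal Darcy posterior satisfies a resolution-independent log-Sobolev inequality, for point sensors as well as covering averages. It has an exact amortized one-step sampler from the prior, which is globally Lipschitz for covering averages and has polynomially growing local Lipschitz constants for point sensors. The underlying property is approximate homogeneity of the forward map on a logarithmic scale. The two rearrangements act as a nonlinear preconditioner: they absorb the tails and leave the Mean-Flow map a bounded Lipschitz likelihood.

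Three questions remain open here: whether point sensors admit a globally Lipschitz sampler, whether the unmodified Mean-Flow map is Lipschitz, and how the best constants depend on the noise level.
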